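\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{When Is Deadline Differentiated Pricing Incentive Compatible? Time-Varying Prices, Random Arrivals, and Rate Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deferrable loads can absorb variable renewable supply, provided their owners disclose how long they can wait. Bitar and Xu showed that marginal cost pricing of deadlines achieves this for a class of utility functions when the price of firm supply is constant, all consumers arrive together, and charging rates are unlimited. They left time-varying prices and random arrivals open. We remove all three restrictions and replace their sufficient condition by an exact one. Consumers are infinitesimal. The supplier knows the law of supply and demand, has convex costs, can spill energy, and can buy firm supply at bounded prices. We show that a consumer's largest gain from misreporting, over all such markets, equals the value of a deterministic online problem: the repair of an inadequate delivery. For concave utility of delivered energy, this yields sharp thresholds on marginal utility. Without a rate limit, the threshold is the price bound in the last period before the deadline. With a rate limit, it is the largest bound over the periods in which the latest feasible schedule charges. For batteries with tapering charging rates, it can be an arbitrarily large multiple of the firm price. When no consumer can gain in any such market, the truthful outcome is an efficient competitive equilibrium.
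\end{abstract}

\section{Introduction}

Wind and solar generation cannot be scheduled, but a growing share of demand can. A parked electric vehicle (EV) needs a certain amount of energy by the time it leaves, and its owner rarely cares when that energy flows. A supplier who knows the departure time can wait for cheap supply. Departure times are private, however, so the saving depends on prices that make consumers willing to reveal them.

\subsection{The Current Approach to Pricing Deadlines}

In the market proposed by Bitar and Low \cite{BL}, a consumer buys energy with a guaranteed delivery deadline, and later deadlines cost less. This invites a gamble: order a late deadline and hope for early delivery. The main theorem of Bitar and Xu \cite[Thm.~3]{BX} rules out any gain from this gamble under earliest-deadline-first (EDF) scheduling and marginal cost pricing. It assumes a constant firm price $c_0$, a single ordering date, and no limit on charging rates. It applies to a consumer with maximum demand $q$ whose utility satisfies
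\begin{equation}\label{eq:BX}
U(y)\le Ry \ \text{ on } [0,q], \qquad R=U(q)/q\ge c_0 .
\end{equation}
The proof uses an explicit price formula, which is available because firm supply is only ever bought as a last resort. With time-varying prices it can pay to buy early, and the formula no longer applies. Two directions are left open in \cite[Sec.~V]{BX}: time-varying firm prices, and a market that clears repeatedly, with random arrivals, over a finite or infinite horizon.

\subsection{A Causal Repair Approach}

We treat both without solving the supplier's scheduling problem. Whatever a consumer orders, she receives some stream of energy. Imagine topping up that stream with firm supply, in real time, so that it meets her true needs. If the top-up never costs more than the utility it restores, misreporting cannot pay. We prove that this condition is also necessary, and we evaluate it for standard load models.

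\begin{example}[Electric Vehicle Charging]
A driver values energy at $R$ per kWh up to a target charge. She parks overnight under a tariff that peaks in the evening. If her charger needs three hours, our results show that $R$ need only match the highest tariff in her last three hours. The evening peak is irrelevant. If her battery slows down as it fills, misreporting can pay even when $R$ is several times the highest tariff. \hfill$\Box$
\end{example}

\noindent\textbf{Market Operation.} The market has three steps, of which the last two repeat.

\smallskip\noindent\textbf{Step 1} (Mechanism Design). The supplier commits to least-cost scheduling and marginal cost pricing.

\smallskip\noindent\textbf{Step 2} (Consumer Reporting). At each date, the consumers who have arrived may place orders. They may combine contracts, wait, or add to earlier orders.

\smallskip\noindent\textbf{Step 3} (Pricing and Energy Delivery). Orders are charged at that date's unit prices, which are the same for everyone. Every order is honored with probability one.

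\subsection{Summary of Main Results}

Sections \ref{sec:demand} and \ref{sec:supply} set up the model. The supplier has a convex cost, can spill energy, and pays at most $c_t$ for firm supply in period $t$. Prices, renewable output and arrivals may be arbitrarily dependent, with a law known to the supplier. Incentive compatibility (IC) is required in every such market.

\begin{itemize}
\item Theorem \ref{thm:main} determines an infinitesimal consumer's largest gain from misreporting. It covers every compact convex contract and every bounded monotone Borel utility that the contract maximizes. In particular, it characterizes IC.
\item Theorem \ref{thm:test} reduces IC to a one-period test for loads that can discard surplus energy causally and have diminishing returns.
\item Theorem \ref{thm:thr} gives explicit thresholds. With deadline $k$ and no rate limit, IC holds if and only if
\[
U(q)-U(y)\ge c_k(q-y)\quad\text{for all } y\in[0,q].
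\]
At a constant price this is strictly weaker than \eqref{eq:BX}, and it admits strictly concave utilities. The thresholds for rate-limited and tapering loads are sufficient for all utilities and necessary for concave ones.
\item Corollary \ref{cor:eff} shows that IC for all types gives an efficient competitive equilibrium. Corollary \ref{cor:fin} treats finitely many consumers who order at one date, using nonuniform payments.
\end{itemize}
The proofs are in the Appendices.

\subsection{Related Work}

The closest result is that of \cite{BX}, which Remark \ref{rem:BX} places within our model. Competitive equilibria for services with durations, arrival times and deadlines are studied in \cite{N2,Mo}. Price menus for EV deadlines are designed in \cite{GA}, for a myopic station, and in \cite{Lu}. The online mechanism of \cite{Robu} is truthful when later departures cannot be reported. The recent pricing scheme of \cite{J2} assumes truthful deadlines. We know of no earlier characterization of IC for guaranteed delivery at marginal cost.

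Several of our tools are borrowed. Nayyar et al.\ \cite[Thm.~3]{N1} show that buying at the last moment serves rate-constrained loads with no more firm energy than a clairvoyant needs. Jeon et al.\ \cite{J1} study related procrastination policies. The repair in Theorem \ref{thm:test} is this last-moment rule, used here to bound the gain from a deviation. Our upper bound is a causal form of exact penalization \cite{FC}, and our lower bound is a minimax argument in the manner of Yao \cite{Yao}. The shadow prices come from standard convex duality \cite{ET}.

Competitive mechanisms in large economies \cite{Ham} and pivot mechanisms \cite{Cl,BV} are truthful when they choose allocations using the reported utility functions. Here utilities are never reported and orders are never curtailed, so truthfulness can fail.

\section{Model of Demand}\label{sec:demand}

Periods are indexed by $t=1,\dots,N$, where $N\le\infty$. Date $t$ is the start of period $t$, and date $0$ precedes all deliveries. Public information is a filtration $(\F_t)_{t\ge0}$. A \emph{profile} is a nonnegative vector of energies indexed by periods, and $e_t$ is one unit in period $t$. We write $y(S)=\sum_{t\in S}y_t$, and $y_{<t}$ for the coordinates before $t$. For periods, $[a,k]=\{a,\dots,k\}$. A map between profiles is \emph{causal} if its $t$-th output depends only on the inputs up to period $t$.

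\begin{definition}[Contracts and orders]
A \emph{contract} $K$ is a nonempty compact convex set of profiles supported on a common finite set of periods. A \emph{plan} for $K$ is an adapted process with values in $K$. The contract is \emph{available} at date $n$ if its profiles vanish before period $n$. An \emph{order} $(n,K,x)$ consists of a date, a contract available at that date, and a bounded $\F_n$-measurable quantity $x\ge0$. It is filled by delivering $xy$, where the supplier chooses the plan $y$.
\end{definition}

The \emph{deadline product} $D[a,k]=\operatorname{conv}\{e_a,\dots,e_k\}$ promises one unit during $[a,k]$. The market of \cite{BX} trades the products $D[1,k]$ at date $0$.

\begin{definition}[Consumer type]
A \emph{type} $\theta=(n,I,K,u)$ consists of an arrival date $n$, a finite window $I=[a,k]$ with $a\ge n$, a contract $K\subset\R_+^I$, and a bounded nondecreasing Borel utility $u:\R_+^I\to\R$ that equals $\bar u=\sup u$ on $K$. The \emph{loss} is $L=\bar u-u$. Deliveries outside $I$ are ignored in evaluating $u$ and $L$.
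\end{definition}

\begin{example}[Load models]\label{ex:loads}
In each model, the device absorbs $r(w)\in[0,q]$ from a delivery $w$, where $q>0$. The utility is $u=U\circ r$ for a nondecreasing $U:[0,q]\to\R$.

(a) \emph{Unlimited rate.} Here $K=qD[a,k]$ and $r(w)=\min\{q,w(I)\}$, as in \cite{BX}.

(b) \emph{Polymatroid limits.} Let $f$ be a nondecreasing submodular function on subsets of $I$, with $f(\emptyset)=0$ and $f(I)=q$. Put
\begin{align*}
P&=\{y\ge0: y(S)\le f(S)\text{ for all }S\subseteq I\},\\
K&=\{y\in P:y(I)=q\},\\
r(w)&=\max\{y(I):y\in P,\ y\le w\}.
\end{align*}
Rate limits $\rho_t$ with $\rho(I)\ge q$ correspond to $f(S)=\min\{q,\rho(S)\}$. Model (a) is the case $\rho_t\equiv q$.

(c) \emph{Tapering battery.} At charge $\sigma$, the battery accepts at most $g(\sigma)$ per period. The function $g:[0,q]\to(0,\infty)$ is concave and nonincreasing, with Lipschitz constant less than one. Let $\psi(\sigma)=\min\{q,\sigma+g(\sigma)\}$ and
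\[
\sigma_{a-1}=0,\qquad \sigma_t=\min\{\sigma_{t-1}+w_t,\ \psi(\sigma_{t-1})\}.
\]
Then $r(w)=\sigma_k$. The contract consists of all $y\ge0$ with $y(I)=q$ and $y_t\le g(y([a,t-1]))$ for every $t\in I$. We assume that it is nonempty. \hfill$\Box$
\end{example}

\begin{definition}[Action and truth-telling]
An \emph{action} is a finite family of orders $(n_j,K_j,x_j)$ with $n_j\ge n$. \emph{Truth-telling} is the single order $(n,K,1)$.
\end{definition}

\subsection{Consumer Surplus}

Let $p_m(K')$ be the unit price of a contract $K'$ at date $m$. If the orders of an action are filled by plans $y^j$, the consumer receives the adapted profile $w=\sum_jx_jy^j$. Her expected surplus on arrival is
\[
V=\E\Big[u(w)-\sum\nolimits_jx_jp_{n_j}(K_j)\,\Big|\,\F_n\Big].
\]
Truth-telling gives $V^*=\bar u-p_n(K)$. Except in Corollary \ref{cor:fin}, consumers are infinitesimal, so an individual action does not affect prices.

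\section{Model of Supply}\label{sec:supply}

Fix price bounds $c_t>0$ with $\sum_tc_t<\infty$. Money is measured in present value, so this includes discounted infinite horizons. Let $H$ be the Hilbert space of real adapted processes with $\|Y\|^2=\sum_tc_t\E Y_t^2<\infty$. An \emph{environment} is a filtered probability space together with an expected supply cost $\C:H\to\R$ that satisfies the following standing assumption.

\begin{assumption}\label{as:supply}
The cost $\C$ is convex, and for all $Y,Y'\in H$,
\begin{equation}\label{eq:backstop}
\C(Y')-\C(Y)\le\E\big[c\cdot(Y'-Y)^+\big].
\end{equation}
\end{assumption}

Inequality \eqref{eq:backstop} says that extra load can be bought at price at most $c_t$ and that unwanted energy can be spilled. The leading example is
\begin{equation}\label{eq:renew}
\C(Y)=\E\sum\nolimits_t\gamma_t(Y_t-s_t)^+,
\end{equation}
with adapted intermittent supply $s_t\ge0$ and adapted firm price $\gamma_t\in[0,c_t]$. Another is the \emph{spot environment} $\C(Y)=\E[\gamma\cdot Y]$.

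\subsection{Feasible Scheduling Policies}

An \emph{aggregate demand} $\mathbf x$ is a countable family of orders $(n_j,K_j,x_j)$, called \emph{classes}, whose envelope $\bar Y_t=\sum_jx_j\max_{y\in K_j}y_t$ belongs to $H$. Random quantities $x_j$ describe random arrivals. A \emph{schedule} chooses a plan $y^j$ for each class, and its \emph{load} is $Y=\sum_jx_jy^j$. Let $Q^*(\mathbf x)$ be the infimum of $\C(Y)$ over schedules.

\subsection{Optimal Scheduling Policies}

\begin{definition}[Shadow price]
Let $\lambda$ be adapted, with $0\le\lambda\le c$. A plan for $K$ is \emph{$\lambda$-minimal} if it minimizes $\E[\lambda\cdot y]$ among plans for $K$. We say that $\lambda$ \emph{supports} a schedule with load $Y^*$ if all its plans are $\lambda$-minimal and
\begin{equation}\label{eq:subgrad}
\C(Y)\ge\C(Y^*)+\E[\lambda\cdot(Y-Y^*)]\quad\text{for all }Y\in H.
\end{equation}
A \emph{shadow price} for $\mathbf x$ is a process that supports some schedule.
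\end{definition}

\begin{lemma}\label{lem:shadow}
Every aggregate demand has a shadow price. For any shadow price $\lambda$, every contract has a $\lambda$-minimal plan. Moreover, a schedule is optimal if and only if $\lambda$ supports it after each $y^j$ is suitably redefined on $\{x_j=0\}$.
\end{lemma}

\subsection{Marginal Cost Pricing}

\begin{definition}[Marginal cost mechanism]
A \emph{marginal cost mechanism} selects a shadow price $\lambda$ for $\mathbf x$. It prices each contract $K$ available at date $n$ at
\[
p_n(K)=\E[\lambda\cdot y^K\mid\F_n],
\]
where $y^K$ is $\lambda$-minimal. It fills every order with a $\lambda$-minimal plan. The plan may depend on the consumer and her action, provided that the class averages form an optimal schedule.
\end{definition}

The next lemma justifies the name. Write $\Pi(\mathbf x')=\E\sum_jx_j'p_{n_j'}(K_j')$ for the revenue from an aggregate demand $\mathbf x'$ at these prices.

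\begin{lemma}\label{lem:price}
If $K$ is available at date $n$, every plan $y$ for $K$ satisfies
\begin{equation}\label{eq:min}
p_n(K)\le\E[\lambda\cdot y\mid\F_n].
\end{equation}
In particular, the price does not depend on the choice of $y^K$. Moreover, for every aggregate demand $\mathbf x'$,
\begin{equation}\label{eq:profit}
Q^*(\mathbf x')-Q^*(\mathbf x)\ge\Pi(\mathbf x')-\Pi(\mathbf x).
\end{equation}
\end{lemma}

\begin{remark}[The mechanism of Bitar and Xu]\label{rem:BX}
Take \eqref{eq:renew} with $N<\infty$ and $\gamma_t=c_t=c_0$, and let the products $D[1,j]$ be ordered at date $0$. EDF gives intermittent supply to the unfinished class with the earliest deadline, and uses firm supply only at a deadline. Let $\kappa$ be the last period in which firm supply is used, or $0$ if there is none.

Up to period $\kappa$, no intermittent supply is spilled or reaches a class $j>\kappa$. Afterwards, no firm supply is used. Hence $\hat\lambda_t=c_0\mathbf 1\{t\le\kappa\}$ is a pathwise subgradient of the cost. Also, each unit of class $j$ is delivered in a period that minimizes $\hat\lambda$ over $[1,j]$, however the class's supply is divided among its members.

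Plans are adapted, so the same conclusions hold in expectation for $\lambda_t=\E[\hat\lambda_t\mid\F_t]$. Thus EDF is a marginal cost mechanism with $p_0(D[1,k])=c_0\mathbb P(\kappa\ge k)$. When $s$ has a density, as assumed in \cite{BX}, this is the price in \cite[Thm.~2]{BX}.
\end{remark}

\section{Incentive Compatibility and Efficiency}

\subsection{Incentive Compatibility}

\begin{definition}[Incentive compatibility]
Let $G(\theta)$ be the supremum of $\operatorname{ess\,sup}(V-V^*)$ over all environments, aggregate demands, marginal cost mechanisms and actions. Marginal cost pricing is \emph{IC for $\theta$} if $G(\theta)=0$.
\end{definition}

When all orders are placed at date $0$, IC makes truth-telling a dominant strategy in the sense of \cite{BX}. When orders arrive over time, it makes truth-telling optimal against every process of aggregate orders, truthful or not. In that case, prices are computed from the law of that process, which the supplier is assumed to know.

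\begin{definition}[Repair]
A \emph{repair} is a causal map $\Phi:\R_+^I\to K$, not required to be measurable. The \emph{repair deficit} of $\theta$ is
\begin{equation}\label{eq:delta}
\Delta(\theta)=\min_\Phi\ \sup_{w\in\R_+^I}\big\{c\cdot(\Phi(w)-w)^+-L(w)\big\}.
\end{equation}
\end{definition}

The minimum exists because the repairs form a closed subset of a product of copies of $K$, and the supremum is lower semicontinuous on that compact set. Taking $w\in K$ shows that $\Delta\ge0$. No probability distribution or other consumer appears in \eqref{eq:delta}.

\begin{theorem}[Exact gain from misreporting]\label{thm:main}
For every type, $G(\theta)=\Delta(\theta)$. In particular, marginal cost pricing is IC for $\theta$ if and only if some repair satisfies
\[
c\cdot(\Phi(w)-w)^+\le L(w)\quad\text{for all }w\in\R_+^I.
\]
The value $G(\theta)$ is approached in spot environments with finitely many states. If $k+2\le N$, it is approached by actions that consist of one order placed on arrival.
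\end{theorem}

We next make the condition explicit. For $t\in I$, let
\[
m_t(w)=\min\{y_t: y\in K,\ y_{<t}\le w_{<t}\},
\]
with $\min\emptyset=\infty$. Given the past deliveries $w_{<t}$, this is the least delivery in period $t$ that keeps the contract within reach. We write $(h,v,\mathbf M)$ for the profile on $I$ that equals $h$ before $t$, $v$ at $t$, and the number $M$ after $t$.

\begin{assumption}\label{as:load}
(i) There is a causal map $A$ such that $A(w)\in K$ and $A(w)\le w$ whenever $w$ dominates a point of $K$.

(ii) For all sufficiently large $M$, all $t\in I$ and all $v\in[0,M]$, the difference $u(h,M,\mathbf M)-u(h,v,\mathbf M)$ is nonincreasing in $h\in[0,M]^{t-a}$.
\end{assumption}

Part (i) says that surplus energy can be discarded without foresight. Part (ii) says that earlier deliveries do not make a current shortfall more harmful. It holds whenever $u$ is submodular.

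\begin{theorem}[One-period test]\label{thm:test}
For every type, IC implies that
\begin{equation}\label{eq:test}
L(w)\ge c_t\big(m_t(w)-w_t\big)\quad\text{whenever }m_t(w)<\infty.
\end{equation}
Under Assumption \ref{as:load}, \eqref{eq:test} also implies IC. If \eqref{eq:test} fails for some $t<N$, then a bundle of deadline products ordered on arrival is profitable in a spot environment with two states.
\end{theorem}

\begin{remark}
Assumption \ref{as:load}(ii) cannot be dropped. Take $c_1=c_2=1$, $K=\{(1,1)\}$ and $u(w)=B\cdot\mathbf 1\{w\ge(1,1)\}$ with $B\ge0$. Then \eqref{eq:test} holds for $B\ge1$, whereas $\Delta=(2-B)^+$.
\end{remark}

For the loads of Example \ref{ex:loads}, the test depends on the profile $b$ that charges as late as possible. In models (a) and (b), put
\[
b_t=f([t,k])-f([t+1,k]),\qquad\eta_t=1.
\]
In model (c), let $\ell_t=\min\{\sigma\in[0,q]:\psi^{k-t}(\sigma)=q\}$ for $a-1\le t\le k$, where powers denote iteration. This is the least charge at the end of period $t$ from which the battery can still be filled. Put $b_t=\ell_t-\ell_{t-1}$ and, when $b_t>0$,
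\[
\eta_t=\prod_{s=t}^{k-1}\big(1+g'_-(\ell_s)\big)\in(0,1],
\]
where $g'_-$ is the left derivative. In all three models, set
\[
c^*=\max\{c_t/\eta_t: t\in I,\ b_t>0\}.
\]

\begin{theorem}[Sharp thresholds]\label{thm:thr}
In each model of Example \ref{ex:loads}, marginal cost pricing is IC if
\begin{equation}\label{eq:thr}
U(q)-U(y)\ge c^*(q-y)\quad\text{for all }y\in[0,q].
\end{equation}
If $U$ is concave, \eqref{eq:thr} is also necessary.

In model (a), $c^*=c_k$, and \eqref{eq:thr} is necessary for every $U$. If it fails and $k<N$, then moving some or all of the order to deadline $k+1$ is profitable in an environment \eqref{eq:renew} with the deterministic tariff $\gamma=c$.
\end{theorem}

Condition \eqref{eq:BX} gives $U(q)-U(y)\ge R(q-y)\ge c_0(q-y)$. Together with Remark \ref{rem:BX}, Theorem \ref{thm:thr} therefore contains \cite[Thm.~3]{BX}. It is observed in \cite{BX} that IC can fail for concave utilities. We now see that it fails exactly when $U'_-(q)<c_k$. Under a constant rate limit $\rho$, the threshold is the largest $c_t$ among the last $\lceil q/\rho\rceil$ periods of the window.

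\begin{example}[Tapering raises the threshold]
Let $c_t=c_0$ on a window of at least $d$ periods. Take $q=2^d-1$ and $g(\sigma)=(2^d-\sigma)/2$. Then $\ell_{k-j}=(2^d-2^j)^+$, and $\eta_{k-j}=2^{-j}$ for $j<d$. Hence $c^*=2^{d-1}c_0$. No fixed multiple of the firm price ensures IC for all batteries, even with linear $U$. \hfill$\Box$
\end{example}

\subsection{Market Equilibrium and Efficiency}

Consider countably many groups of consumers. Group $j$ has type $\theta_j$ and random mass $x_j$, and the truthful orders $(n_j,K_j,x_j)$ form an aggregate demand $\mathbf x^*$.

An \emph{allocation} gives member $i\in[0,1]$ of group $j$ a profile $w^{j,i}$ that vanishes before $n_j$. We require that $w_t^{j,i}$ be jointly measurable with respect to $i$ and $\F_t$, and that $Y=\sum_jx_j\int w^{j,i}\,di$ lie in $H$. Allocations need not respect any contract, so they may curtail consumers. Maximizing welfare means minimizing the \emph{social cost}
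\[
\C(Y)+\E\sum\nolimits_jx_j\int_0^1L_j(w^{j,i})\,di .
\]

\begin{corollary}\label{cor:eff}
Suppose that $\Delta(\theta_j)=0$ for all $j$. Under any marginal cost mechanism at $\mathbf x^*$, truth-telling is optimal for every consumer, serving $\mathbf x^*$ maximizes a price-taking supplier's expected profit, and the outcome minimizes social cost over all allocations.
\end{corollary}

The same condition serves consumers of positive size, if uniform prices are replaced by Clarke's payments \cite{Cl}.

\begin{corollary}\label{cor:fin}
Suppose that $\F_0$ is trivial and that finitely many consumers order, at date $0$ only. The supplier runs any optimal schedule, with each order as a class. Consumer $i$ pays $Q^*(\mathbf x)-Q^*(\mathbf x^{-i})$, where $\mathbf x^{-i}$ omits her orders. If $\Delta(\theta_i)=0$, truth-telling is a dominant strategy for her.
\end{corollary}

\section{Conclusion}

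The truthfulness of deadline differentiated pricing does not depend on a flat tariff or a single clearing date. For infinitesimal consumers, convex costs and bounded nonnegative prices, it is decided by whether the consumer's own load can be repaired cheaply in real time. Rate limits change which periods' prices matter, while tapering can raise the threshold well above all of them. We have not treated negative prices, nonconvex contracts such as uninterruptible jobs, or the computation of shadow prices.

\appendices

\section{Proofs of Lemmas \ref{lem:shadow} and \ref{lem:price}}

Fix an adapted $\lambda$ with $0\le\lambda\le c$. The plans for $K$ form a closed bounded convex subset of $H$, which is weakly compact. So a $\lambda$-minimal plan $y^K$ exists. Let $K$ be available at date $n$, let $y$ be a plan, and let $B\in\F_n$. Then $\mathbf 1_By+\mathbf 1_{B^c}y^K$ is a plan, so $\E[\mathbf 1_B\lambda\cdot(y-y^K)]\ge0$. This proves \eqref{eq:min}. Consequently, the load $Y'$ of any schedule for any $\mathbf x'$ satisfies
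\begin{equation}\label{eq:rev}
\E[\lambda\cdot Y']\ge\Pi(\mathbf x').
\end{equation}
Equality holds exactly when each plan becomes $\lambda$-minimal on being replaced by $y^{K'_j}$ where $x'_j=0$.

We now construct a shadow price. The map $(y^j)\mapsto\sum_jx_jy^j$ is the uniform limit of its partial sums, by dominated convergence and $\bar Y\in H$. Hence it is weakly continuous on the product of the sets of plans. Its image $\mathcal Y$ is therefore weakly compact and convex.

By \eqref{eq:backstop} and Cauchy--Schwarz, $\C$ is Lipschitz. Being convex, it attains its minimum over $\mathcal Y$ at some $Y^*$. At such a minimum, a continuous convex function has a subgradient $Z$ with $\langle Z,Y-Y^*\rangle\ge0$ on $\mathcal Y$; this is the subdifferential sum rule \cite[Ch.~I]{ET}.

Put $\lambda_t=c_tZ_t$, so that \eqref{eq:subgrad} holds. Taking $Y=Y^*\pm\mathbf 1_Be_t$ with $B\in\F_t$ and using \eqref{eq:backstop} gives $0\le\lambda_t\le c_t$. Since $Y^*$ minimizes $\E[\lambda\cdot Y]$ on $\mathcal Y$, it attains equality in \eqref{eq:rev}. Thus $\lambda$ is a shadow price.

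Finally, let $\lambda$ be any shadow price, supporting a schedule with load $Y^*$. For the load $Y'$ of any schedule for $\mathbf x'$,
\[
\C(Y')-\C(Y^*)\ge\E[\lambda\cdot(Y'-Y^*)]\ge\Pi(\mathbf x')-\Pi(\mathbf x).
\]
Taking $\mathbf x'=\mathbf x$ shows that supported schedules are optimal, and \eqref{eq:profit} follows. If $Y'$ is also optimal for $\mathbf x$, both inequalities are equalities. The first equality transfers \eqref{eq:subgrad} to $Y'$, and the second is equality in \eqref{eq:rev}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}

\emph{Upper bound.} Let $\Phi$ attain \eqref{eq:delta}, let $w\ge0$ be adapted, and let $\varepsilon>0$. For $t\in I$, round $w_t$ up to a multiple $\tilde w_t$ of $\varepsilon/c(I)$. Since $\tilde w$ takes countably many values and $\Phi$ is causal, $y=\Phi(\tilde w)$ is a plan for $K$. Since $L(\tilde w)\le L(w)$,
\begin{equation}\label{eq:repair}
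c\cdot(y-w)^+\le L(w)+\Delta+\varepsilon .
\end{equation}
The bounds $0\le\lambda\le c$ give $\lambda\cdot y\le\lambda\cdot w+c\cdot(y-w)^+$. Using \eqref{eq:min} and letting $\varepsilon\to0$, we obtain
\begin{equation}\label{eq:key}
p_n(K)\le\E[\lambda\cdot w+L(w)\mid\F_n]+\Delta .
\end{equation}

Now let $w=\sum_jx_jy^j$ result from an action. Each $y^j$ is $\lambda$-minimal and $x_j$ is $\F_{n_j}$-measurable, so
\[
x_jp_{n_j}(K_j)=\E[\lambda\cdot x_jy^j\mid\F_{n_j}].
\]
Since $n_j\ge n$, we get $V=\bar u-\E[\lambda\cdot w+L(w)\mid\F_n]$. By \eqref{eq:key}, $V\le V^*+\Delta$.

\emph{Lower bound.} Fix $d<\Delta$, and write $J(w,y)=c\cdot(y-w)^+-L(w)$. For finite $\Omega\subset\R_+^I$, let $E_\Omega$ be the set of maps $\Phi:\R_+^I\to K$ whose restriction to $\Omega$ is causal and satisfies $J(w,\Phi(w))\le d$ there.

These sets are closed in a compact product space, and $E_{\Omega\cup\Omega'}\subseteq E_\Omega\cap E_{\Omega'}$. If all were nonempty, they would have a common element, which would give $\Delta\le d$. So some $E_\Omega$ is empty. For this $\Omega$, the causal maps $y:\Omega\to K$ form a compact convex set, over which
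\[
\min_y\max_{w\in\Omega}J(w,y(w))>d .
\]

Consider pairs $(\pi,\mu)$, where $\pi$ is a probability on $\Omega$ and $0\le\mu_t(w)\le c_t\pi(w)$ for $t\in I$. They also form a compact convex set. The inner maximum above equals the maximum over these pairs of
\[
\Lambda(y;\pi,\mu)=\sum_{w\in\Omega}\big[\mu(w)\cdot(y(w)-w)-\pi(w)L(w)\big].
\]
This function is affine in $y$ and in $(\pi,\mu)$. By the finite-dimensional minimax theorem, some pair has $\min_y\Lambda>d$. Mixing it slightly with the pair (uniform, $0$), we may assume that $\pi>0$.

Take $(\Omega,\pi)$ as the probability space, and let $\F_t$ be generated by the coordinates $w_s$ with $s\in I$ and $s\le t$. The plans for $K$ are exactly the causal maps $\Omega\to K$. Put $\gamma_t=\E[\mu_t/\pi\mid\F_t]\in[0,c_t]$ for $t\in I$, and $\gamma_t=0$ otherwise.

In the spot environment with price $\gamma$, the only shadow price is $\gamma$. Since $y_t-w_t$ is $\F_t$-measurable, $\Lambda=\E[\gamma\cdot(y-w)-L(w)]$. Minimizing over $y$ gives
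\[
\E\,p_n(K)-\E[\gamma\cdot w+L(w)]>d .
\]
The left side is $\E[V-V^*]$ for the action that orders $w_t$ units of $\{e_t\}$ at each date $t\in I$. Hence $G\ge\Delta$.

\emph{One order suffices.} Suppose that $k+2\le N$, and list $\Omega$ as $w^1,w^2,\dots$. Given $\varepsilon>0$, choose $\beta>1$ with $\varepsilon\beta>2\varepsilon+\max_ic\cdot w^i$. In state $w^i$, reset
\[
\gamma_{k+1}=\varepsilon\beta^{-i}/M,\qquad\gamma_{k+2}=\varepsilon\beta^i/M,
\]
with $M$ so large that $\gamma\le c$. Let $K'$ be the convex hull of the profiles
\[
v^j=w^j+M\beta^je_{k+1}+M\beta^{-j}e_{k+2}.
\]
In state $w^i$, the profile $v^i$ costs $\gamma\cdot w^i+2\varepsilon$, and every other $v^j$ costs at least $\varepsilon\beta$. The map $w^i\mapsto v^i$ is adapted, so it is the unique $\gamma$-minimal plan for $K'$. The order $(n,K',1)$ therefore gains more than $d-2\varepsilon$ in expectation. \hfill$\blacksquare$

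\section{Proof of Theorem \ref{thm:test}}

Given $w$, let $M$ exceed every coordinate of $w$ and of the points of $K$. In the first part, also take $M$ large enough for Assumption \ref{as:load}(ii).

\emph{Sufficiency.} Define successively
\[
z_t=\max\{w_t,m_t(z)\},\qquad t=a,\dots,k.
\]
This is a causal rule, since $m_t(z)$ depends only on $z_{<t}$. Clearly $m_a(z)<\infty$. If $y\in K$ attains $m_t(z)$, then $y_s\le z_s$ for all $s\le t$. By induction, every $m_t(z)$ is finite, $z_t\le M$, and $z$ dominates a point of $K$. Thus $\Phi(w)=A(z)$ is a repair, and $(\Phi(w)-w)^+\le z-w$.

Since $m_t(z)<\infty$, we have $u(z_{<t},M,\mathbf M)=\bar u$. Telescoping, and then using Assumption \ref{as:load}(ii) and \eqref{eq:test}, we get
\begin{align*}
L(w)&=\sum_{t\in I}\big[u(w_{<t},M,\mathbf M)-u(w_{<t},w_t,\mathbf M)\big]\\
&\ge\sum_{t\in I}\big[u(z_{<t},M,\mathbf M)-u(z_{<t},w_t,\mathbf M)\big]\\
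&=\sum_{t\in I}L(z_{<t},w_t,\mathbf M)\\
&\ge\sum_{t\in I}c_t\big(m_t(z)-w_t\big)^+=c\cdot(z-w).
\end{align*}
Hence $\Delta=0$, and Theorem \ref{thm:main} applies.

\emph{Necessity.} Suppose that \eqref{eq:test} fails at $(w,t)$. Choose $m<m_t(w)$ with $L(w)<c_t(m-w_t)$. The closed convex set
\[
\{(y_{<t},y_t):y\in K\}+\R_+^{[a,t]}
\]
contains $(w_{<t},m_t(w))$ but not $(w_{<t},m)$. Separate the latter point strictly from the set. The normal is nonnegative because the set is closed upward, and its last coordinate is positive because the two points differ only there. After scaling, we obtain $\nu\ge0$ with
\begin{equation}\label{eq:sep}
\nu\cdot y_{<t}+y_t\ge\nu\cdot w_{<t}+m\quad\text{for all }y\in K .
\end{equation}

Take two states, revealed at date $t$. The bad state has probability $\pi\in(0,1)$. Use the spot prices
\[
\gamma_s=\begin{cases}
0,&s<a,\\
\pi c_t\nu_s,&a\le s<t,\\
c_t\mathbf 1\{\text{bad}\},&s=t,\\
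\varepsilon c_s,&s>t.
\end{cases}
\]
For small $\pi$ and $\varepsilon>0$, we have $\gamma\le c$. Every plan is deterministic before $t$. Applying \eqref{eq:sep} to its value in the bad state gives
\[
\E\,p_n(K)\ge\pi c_t(\nu\cdot w_{<t}+m).
\]

Let the consumer order, on arrival, $w_s$ units of $D[s,s]$ for $a\le s\le t$, and $M$ units of $D[s,s]$ for $t<s\le k$. If $t<N$, she also orders $M$ units of $D[t,t+1]$. When $\varepsilon c_{t+1}<c_t$, these are delivered at $t$ in the good state and at $t+1$ in the bad state. If $t=N$, she instead orders $M$ units of $D[t,t]$ at date $t$ in the good state.

In the good state, her delivery dominates the point of $K$ that attains $m_t(w)$. In the bad state, it dominates $w$. So her expected loss is at most $\pi L(w)$. Her expected payment is $\pi c_t(\nu\cdot w_{<t}+w_t)+O(\varepsilon)$. Therefore
\[
\E[V-V^*]\ge\pi\big[c_t(m-w_t)-L(w)\big]-O(\varepsilon),
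\]
which is positive for fixed $\pi$ and small $\varepsilon$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:thr}}

Condition \eqref{eq:thr} gives $L\ge c^*(q-r)$, and increasing $L$ cannot increase $\Delta$. For sufficiency, it is therefore enough to verify Assumption \ref{as:load} and \eqref{eq:test} for $u=c^*r$. For necessity with concave $U$, it is enough to show that $U'_-(q)\ge c^*$. Below, $M$ is at least $q$ and every coordinate of $w$.

\emph{Models (a) and (b).} We use two facts due to Edmonds \cite{Ed}. First, the greedy vector $b$ belongs to $K$. Second, all maximal elements of $\{y\in P:y\le w\}$ have the same sum, namely
\begin{equation}\label{eq:rank}
r(w)=\min_{S\subseteq I}\{f(S)+w(I\setminus S)\}.
\end{equation}

Construct $A(w)$ from zero by raising the coordinates in time order, each as far as $P$ and $w$ allow. This is causal and yields a maximal element, so Assumption \ref{as:load}(i) holds. If $S$ and $S'$ attain \eqref{eq:rank} at $w$ and $w'$, use $S\cap S'$ at $w\wedge w'$ and $S\cup S'$ at $w\vee w'$. This shows that $r$ is submodular, which gives part (ii).

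At the profile $(w_{<t},v,\mathbf M)$, the minimum in \eqref{eq:rank} may be restricted to sets containing $[t+1,k]$. Splitting these sets according to whether they contain $t$ gives
\[
r(w_{<t},v,\mathbf M)=\min\{\phi_0+v,\ \phi_1\},
\]
where $\phi_0$ and $\phi_1\le q$ do not depend on $v$. Adding $t$ to such a set raises $f$ by at most $b_t$, so $\phi_1\le\phi_0+b_t$.

Suppose that $w_t<m_t(w)<\infty$. Since $m_t(w)$ is the least $v\ge0$ at which the displayed expression equals $q$, we have $\phi_1=q$ and $0<m_t(w)=q-\phi_0\le b_t$. Hence $c_t\le c^*$, and
\[
q-r(w)\ge q-\phi_0-w_t=m_t(w)-w_t .
\]
This proves \eqref{eq:test} for $u=c^*r$.

Conversely, choose $t$ with $b_t>0$ and $c_t=c^*$. For $0<\delta\le b_t$, let $w=b-\delta e_t$, so that $r(w)=q-\delta$. Any $y\in K$ with $y_{<t}\le b_{<t}$ has
\[
y_t\ge q-b([a,t-1])-f([t+1,k])=b_t .
\]
Thus $m_t(w)=b_t$, and \eqref{eq:test} gives $U(q)-U(q-\delta)\ge c^*\delta$. This proves necessity for concave $U$. In model (a), $b=qe_k$, so $\delta$ ranges over $(0,q]$ and concavity is not needed.

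\emph{The deterministic tariff in model (a).} Suppose that \eqref{eq:thr} fails at $y=q-\delta$ and that $k<N$. Take \eqref{eq:renew} with $\gamma=c$ and the filtration generated by $s$. Let $s_k$ and $s_{k+1}$ be independent, equal to $0$ with probabilities $\pi$ and $\varepsilon$, respectively, and equal to $3$ otherwise. Let all other $s_t$ vanish. The aggregate demand is one unit each of $D[a,k]$ and $D[a,k+1]$.

Put $\lambda_t=c_t\mathbf 1\{s_t=0\}$. For small $\pi,\varepsilon>0$, the $\lambda$-minimal plans for the two products are unique. The first product is delivered at $k$. The second is delivered at $k$ if $s_k=3$, and at $k+1$ otherwise. The load never exceeds $2$, so \eqref{eq:subgrad} holds and $\lambda$ is a shadow price.

The expected prices are $\pi c_k$ and $\pi\varepsilon c_{k+1}$. Moving $\delta$ units to the later deadline gains
\[
\pi\big[\delta(c_k-\varepsilon c_{k+1})-U(q)+U(q-\delta)\big]
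\]
in expectation. This is positive for small $\varepsilon$.

\emph{Model (c).} The function $\psi$ and its iterates are continuous, concave and nondecreasing. Each $\sigma_t$ is nondecreasing in $w$, and $r=q$ on $K$. The map $A_t(w)=\sigma_t-\sigma_{t-1}$ is causal, satisfies $A(w)\le w$, and has $A(w)\in K$ whenever $r(w)=q$. This gives Assumption \ref{as:load}(i).

Let $\sigma=\sigma_{t-1}$. For $u=r$, the difference in part (ii) is the increment of $\psi^{k-t}$ over the interval
\[
\big[\min\{\sigma+v,\psi(\sigma)\},\ \psi(\sigma)\big].
\]
As $\sigma$ grows, the left endpoint does not decrease, and the length $(\psi(\sigma)-\sigma-v)^+$ does not increase. Concavity and monotonicity give part (ii).

Since $K\ne\emptyset$ and $\psi(\sigma)\ge\sigma$, we have $0=\ell_{a-1}\le\dots\le\ell_k=q$. For $t<k$, $\ell_t$ is the least $\sigma$ with $\psi(\sigma)\ge\ell_{t+1}$. If also $\ell_t>0$, continuity gives $\psi(\ell_t)=\ell_{t+1}$, and $\psi(\sigma)=\sigma+g(\sigma)$ on $[0,\ell_t]$. It follows that $b_t>0$ exactly when $\ell_t>0$. For such $t$, the chain rule shows that $\eta_t$ is the left derivative of $\psi^{k-t}$ at $\ell_t$.

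The quantity $m_t(w)$ is finite exactly when $\sigma_{t-1}\ge\ell_{t-1}$, and it then equals $(\ell_t-\sigma_{t-1})^+$. Suppose that $\delta=m_t(w)-w_t$ is positive and finite. Then $\ell_t>0$ and $\sigma_t\le\ell_t-\delta$. By concavity,
\[
r(w)\le\psi^{k-t}(\ell_t-\delta)\le q-\eta_t\delta .
\]
Hence $c^*(q-r(w))\ge c_t\delta$, which is \eqref{eq:test} for $u=c^*r$.

Conversely, choose $t$ attaining $c^*$, and let $w=(b_{<t},b_t-\delta,\mathbf M)$ with $0<\delta\le b_t$. Then $\sigma_{t-1}=\ell_{t-1}$, $m_t(w)=b_t$ and $\sigma_t=\ell_t-\delta$. By \eqref{eq:test},
\[
U(q)-U\big(\psi^{k-t}(\ell_t-\delta)\big)\ge c_t\delta .
\]
For concave $U$, dividing by $\delta$ and letting $\delta\to0$ gives $\eta_tU'_-(q)\ge c_t$. \hfill$\blacksquare$

\section{Proofs of Corollaries \ref{cor:eff} and \ref{cor:fin}}

For Corollary \ref{cor:eff}, consumer optimality is Theorem \ref{thm:main}, and supplier optimality is \eqref{eq:profit}. Let $Y^*$ be the truthful load, and take any allocation, with load $Y$. Apply \eqref{eq:key} to $w^{j,i}$, multiply by $x_j$, and take expectations. Integrating over $i$ and summing over $j$, by Tonelli's theorem, gives
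\[
\E[\lambda\cdot Y^*]\le\E[\lambda\cdot Y]+\E\sum\nolimits_jx_j\int_0^1L_j(w^{j,i})\,di .
\]
By \eqref{eq:subgrad}, the social cost of the allocation is at least $\C(Y^*)$. This is the social cost of the truthful outcome.

For Corollary \ref{cor:fin}, fix the other consumers' orders. Let $\mathbf x$ be the aggregate demand under an arbitrary action of consumer $i$, and $\mathbf x^\circ$ the demand under truth-telling. Suppose that the optimal schedule for $\mathbf x$ delivers $w$ to her and $Y$ to the others. Choose a plan $y$ for her true contract as in \eqref{eq:repair}. Then $Y+y$ is the load of a schedule for $\mathbf x^\circ$, so \eqref{eq:backstop} gives
\[
Q^*(\mathbf x^\circ)\le\C(Y+y)\le Q^*(\mathbf x)+\E L(w)+\varepsilon .
\]
Letting $\varepsilon\to0$, we see that the deviation lowers her payment by no more than it lowers her expected utility. \hfill$\blacksquare$

\end{document}
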